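# HJ-Parisi: A Dimension-Free Frozen-Coefficient Formula for Viscous Eikonal Reachability with Convex Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian sampling schemes for Hamilton–Jacobi (HJ) reachability replace the Hamiltonian by a quadratic one, freeze its coefficient, and evaluate a Cole–Hopf expectation. This leaves a defect that sampling cannot remove. We ask how much of the coefficient can be frozen. For the viscous eikonal equation with a convex 1-Lipschitz datum, we show that it can be frozen in space, provided it varies in time. At viscosity $\delta$ and horizon $T$, a Parisi-type formula with $K$ nested Gaussian expectations bounds the value from below, with error at most $3\sqrt{\delta T}+T/(2K(K+1))$ in every dimension. Both terms have optimal order for this formula when $\delta/T$ is small. We also give a Picard iteration that improves the bound monotonically without a contraction hypothesis, and we extend the formula to finite unions of convex targets and, at a slower rate, to linear dynamics with noise in the control channel. Finally, over all 1-Lipschitz data and all dimensions, the best rule based on single Cole–Hopf expectations and their gradients at the query state has a worst-case error tending to $T/8$ as $\delta/T\to0$. All expectations in this paper are exact.

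## 1 Introduction

Certifying a high-dimensional controlled system often comes down to the sign of one number, the value of an HJ equation at the current state. Grids cannot supply this number in more than a few dimensions. The HJ-Gauss scheme of Molu, Renganathan and Cho [1] instead approximates the solution of

$$v_t+H(Dv)=\tfrac\delta2\Delta v,\qquad v(0,\cdot)=g \tag{1}$$

by a single Gaussian expectation,

$$\Psi_c(x)=-\frac1c\log\mathbb E\exp\big(-c\,g(x+\sqrt{\delta T}Z)\big),\qquad Z\sim\mathcal N(0,I_n). \tag{2}$$

It selects $c$ by Picard iteration on $c=2H(D\Psi_c)/(\delta|D\Psi_c|^2)$, where the gradient is taken with $c$ frozen. As its authors point out, the limit generally differs from $v(T,x)$. Their bound on this *quasi-linearization defect* involves the derivatives of the coefficient in both time and space.

We ask which of these two dependences matters. We answer the question for the basic reachability Hamiltonian $H(p)=|p|$, which describes a state steered at unit speed.

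> **Central Contribution: The Coefficient Can Be Frozen in Space.** For a convex 1-Lipschitz datum, the viscous eikonal value at a given state is determined within $3\sqrt{\delta T}$ by Cole–Hopf transforms whose coefficient depends on time alone. The bound does not involve the dimension. The dependence on time cannot be dropped: with $K$ constant pieces, the additional worst-case error is of order $T/K^2$.

The starting point is the identity $|p|=\inf_{\rho>0}\{|p|^2/(2\rho)+\rho/2\}$. Its optimizer $\rho=|Dv|$ varies over the whole state space. We prove that, along the tilted diffusion of a convex problem, the length of the gradient is close enough to a deterministic function of time to be replaced by one.

**Relation to grid-free and sampling-based HJ solvers.** Hopf-formula methods [2, 3] evaluate the inviscid solution for convex data. The vanishing viscosity estimate [4] relates that solution to (1), but its error can be of order $\sqrt{n\delta T}$. It therefore gives no useful accuracy once $n\delta\gtrsim T$. The faster rates known for uniformly convex Hamiltonians [5] also depend on dimension. Path-integral methods [6, 7] are exact for quadratic Hamiltonians, and pathwise Hopf formulas give dual lower bounds for stochastic control [8]. Beretti et al. [9] recently proved polynomial tractability of gradient-dependent semilinear heat equations at fixed viscosity, using a recursive randomized method. Our question is structural: how many scalar coefficients are needed to represent the solution, uniformly in dimension and viscosity?

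**Connections to spin glasses.** Nested Cole–Hopf transforms optimized over a function of time are the form of the Parisi formula [10], and we use their control representation [11, 12]. The closest idea is due to El Alaoui, Montanari and Sellke [13], who identify the Parisi functional as the Lagrangian dual of a control problem with second-moment constraints. A second-moment bound on a drift also arises as a mean-field limit in [14]. Our main estimate compares such a bound with an almost sure bound, without any product or mean-field structure.

Lemma B.2 below is a standard convex duality argument, related to the martingale formula of [15]. The example in Theorem 3.2 is modeled on the gap between optimal and algorithmically attainable energies in random energy models [16]. The special status of the entropic functional among law-invariant, time-consistent ones is known from [17]; Theorem 3.2 is a quantitative result in the same spirit.

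**Contributions.** For $H(p)=|p|$ we prove (i) the dimension-free formula for convex 1-Lipschitz data, with explicit coefficients (Theorem 2.4); (ii) its extension to finite minima of such data (Corollary 2.6); (iii) an unconditional error bound for a Picard iteration on convex data (Theorem 2.7); (iv) lower bounds matching the order of both error terms (Theorem 3.1); and (v) the asymptotic minimax error $T/8$ of single-expectation rules on general 1-Lipschitz data (Theorem 3.2). Theorem 2.8 treats convex data under linear dynamics with noise in the control channel.

Section 2 states the formula and the algorithm, Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in Appendices A–C, and Appendix D lists the limitations.

## 2 Freezing the Coefficient of the HJ PDE

Fix $n\ge1$, $T,\delta>0$, a query state $x\in\mathbb R^n$, and a 1-Lipschitz function $g$. The signed distance to a convex set is an example that is also convex. The variable $s=T-t$ denotes elapsed time.

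**Definition 2.1 (The value).** A control is a progressively measurable, square-integrable process $u$, possibly using randomness independent of the Brownian motion $W$. Set

$$Y^u_s=x+\int_0^su_\tau\,d\tau+\sqrt\delta\,W_s,\qquad V=V(g)=\inf_{|u|\le1}\mathbb E\,g(Y^u_T).$$

Then $V=v(T,x)$, where $v$ solves (1) with $H(p)=|p|$ [18]. We use only the control definition.

**Definition 2.2 (Schedules).** A schedule with $K$ levels is a step function $\rho$ equal to $\rho_j>0$ on $I_j=[s_{j-1},s_j)$, where $0=s_0\le\dots\le s_K=T$. Put $h_j=|I_j|$ and $c_j=1/(\delta\rho_j)$. Starting from $\Phi_\rho(T,\cdot)=g$, define

$$\Phi_\rho(s,y)=-\frac1{c_j}\log\mathbb E\exp\Big(-c_j\,\Phi_\rho\big(s_j,\,y+\sqrt{\delta(s_j-s)}\,Z\big)\Big),\qquad s\in I_j, \tag{3}$$

and

$$\mathcal P(\rho)=\Phi_\rho(0,x)-\frac12\int_0^T\rho_s\,ds. \tag{4}$$

Write $\mathcal P_K$ for the supremum of $\mathcal P$ over schedules with $K$ levels.

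### 2.1 The Dimension-Free Formula

**Proposition 2.3 (Every schedule is a certificate).** *For every 1-Lipschitz $g$ and every schedule, $\mathcal P(\rho)\le V$. Moreover,*

$$\Psi_{2/\delta}(x)-T/4\le V\le\Psi_{2/\delta}(x).$$

Thus $\mathcal P(\rho)>0$ certifies that the viscous value is positive, however $\rho$ was chosen.

**Theorem 2.4 (Parisi-type formula).** *Let $g$ be convex and 1-Lipschitz. For every $K\ge1$, there are switching times $0=s_0\le\dots\le s_K=T$ such that the schedule with coefficients*

$$c_j=\frac{K(K+1)}{\delta\,j^2},\qquad j=1,\dots,K,$$

*satisfies*

$$0\le V-\mathcal P(\rho)\le3\sqrt{\delta T}+\frac{T}{2K(K+1)}. \tag{5}$$

*Some schedule with finitely many levels satisfies $V-\mathcal P(\rho)\le3\sqrt{\delta T}$.*

**Remark 2.5 (Reading the formula).** The coefficients are universal. Only the $K-1$ switching times depend on the datum and the query state, and they are found by maximizing (4). With $K=\lceil(T/\delta)^{1/4}\rceil$, the error is at most $3.5\sqrt{\delta T}$.

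If $\delta\to0$ in fixed dimension, constant schedules suffice, and the formula becomes the Lagrangian dual of $\min_{|y-x|\le T}g(y)$. The need for several levels is a high-dimensional effect.

Capture by any one of several pursuers leads to a minimum of convex functions. Such data can be treated piece by piece.

**Corollary 2.6 (Unions of convex targets).** *Let $g=\min_{i\le J}g_i$, with each $g_i$ convex and 1-Lipschitz. Then*

$$-\sqrt{2\delta T\log J}\le V(g)-\min_{i\le J}\mathcal P_K(g_i)\le3\sqrt{\delta T}+\frac{T}{2K(K+1)}.$$

### 2.2 A Convergent Picard Iteration

The expectations in (3) define a tilted Markov chain. It starts at $X_0=x$. Given $X_{s_{j-1}}=y$, the next state has density

$$w_j(y,z)=\exp\big(-c_j[\Phi_\rho(s_j,z)-\Phi_\rho(s_{j-1},y)]\big)$$

with respect to $\mathcal N(y,\delta h_jI_n)$. Let $\mathcal E_j=\mathbb E\log w_j(X_{s_{j-1}},X_{s_j})$ be the mean relative entropy of these importance weights.

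> **Algorithm 1 (Entropy matching).** Fix $K$ equal steps of length $h=T/K$, a floor $\eta\in(0,1]$, and $\rho^{(0)}\in[\eta,1]^K$. For $k=0,1,2,\dots$:
>
> 1. Freeze $c_j=1/(\delta\rho_j^{(k)})$ and evaluate (3).
> 2. Report the lower bound $\mathcal P(\rho^{(k)})$.
> 3. Set $\rho_j^{(k+1)}=\max\big\{\eta,\ \rho_j^{(k)}\sqrt{2\delta\mathcal E_j/h}\big\}$.

The update needs no gradient estimate. Away from the floor, a fixed point spends entropy $h/(2\delta)$ at each level. The iteration is a form of iteratively reweighted least squares; see [19] for the finite-dimensional theory.

**Theorem 2.7 (Unconditional error bound).** *Let $g$ be convex and 1-Lipschitz. For every initial schedule in Algorithm 1, the sequence $\mathcal P(\rho^{(k)})$ is nondecreasing, and for $k\ge1$,*

$$0\le V-\mathcal P(\rho^{(k)})\le3\sqrt{\delta T}+T\Big(\frac1{2K}+\eta+\frac2{\eta k}\Big).$$

### 2.3 Linear Dynamics

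Consider $dY=(F_sY+B_su_s)\,ds+\sqrt\delta B_s\,dW$ with $|u_s|\le1$. Let $\Xi$ be the transition matrix of $F$, and put $C_s=\Xi(T,s)B_s$. After replacing $x$ by $\Xi(T,0)x$, the terminal state is

$$x+\int_0^TC_s\,(u_s\,ds+\sqrt\delta\,dW_s).$$

Define $V$ using this state. Define $\mathcal P$ by (3)–(4), with the Gaussian increment in (3) given covariance $\delta\int_s^{s_j}C_\tau C_\tau^\top d\tau$.

**Theorem 2.8 (Noise in the control channel).** *Let $g$ be convex and 1-Lipschitz. Suppose $C$ is continuous, $\|C_s\|\le1$, and $C$ has total variation at most $\Lambda$ in operator norm. Then every schedule satisfies $\mathcal P(\rho)\le V$, and some schedule with $K$ equal steps satisfies*

$$V-\mathcal P(\rho)\le3T(\delta/T)^{1/5}+(1+2\Lambda)T/K.$$

## 3 Closed-Form Benchmarks

We return to Definition 2.1 and test the formula on examples that can be analyzed by hand.

### 3.1 A Half-Line and a Ball

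**Theorem 3.1 (Both error terms are necessary).**

*(a) Let $n=1$, $g(y)=\max(y,0)$, $x=T$, and $\delta<T$. Every schedule satisfies*

$$V-\mathcal P(\rho)\ge\sqrt{\delta T/(2\pi)}-\delta\big(2+\log(T/\delta)\big).$$

*(b) Let $g(y)=|y|$ and $x=0$. For every $\delta,T$ and $K$,*

$$\liminf_{n\to\infty}\,(V-\mathcal P_K)\ge\frac{T}{36K^2}.$$

Hence, when $\delta/T$ is below an absolute constant, the worst value of $V-\mathcal P_K$ over all dimensions and convex 1-Lipschitz data is of order $\sqrt{\delta T}+T/K^2$.

Part (b) shows why time matters. In high dimension, the direction in which to push is revealed gradually by the noise. The relevant gradient length grows like $\sqrt{s/T}$, and a step function must approximate this curve.

### 3.2 Exponentially Many Targets

Could a better choice of the single coefficient in (2) remove the defect? Call a rule *one-shot* if its output depends on $g$ only through its germ at $x$ and the family $(\Psi_c(x),D\Psi_c(x))_{c\in\mathbb R}$, where $\Psi_0$ is the Gaussian mean. With exact expectations, HJ-Gauss is such a rule, whatever the number of iterations, clipping or regularization.

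**Theorem 3.2 (The minimax one-shot defect).** *The rule $\Psi_{2/\delta}(x)-T/8$ has error at most $T/8$ for every 1-Lipschitz $g$ in every dimension. Conversely, for every $\varepsilon>0$ and all sufficiently small $\delta/T$, there are a dimension $n$ and two 1-Lipschitz data $g_1,g_2$ such that:*

- *they agree near $x=0$;*
- *they have the same $\Psi_c(0)$ and $D\Psi_c(0)$ for all $c\in\mathbb R$;*
- *$V(g_1)-V(g_2)\ge(\tfrac14-\varepsilon)T$.*

For a signed distance, the initial coefficient of HJ-Gauss is exactly $2/\delta$. Its first iterate, shifted by $T/8$, is therefore asymptotically minimax among all one-shot rules on this class of 1-Lipschitz data.

**Remark 3.3 (Convexity cannot be omitted from Theorem 2.4).** Take $n=1$, $x=0$, and $g(y)=\min(0,T-y)$. Then $V=-\sqrt{\delta T/(2\pi)}$. The control that equals $2$ with probability $1/4$, and $0$ otherwise, has second moment one and cost at most $-T/4$. By Lemma A.2(a), every schedule has $\mathcal P(\rho)\le-T/4$. For this datum, the minimum must be taken outside the formula, as in Corollary 2.6.

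## 4 Conclusion

For the viscous eikonal equation with convex 1-Lipschitz data, the spatial variation of the Cole–Hopf coefficient costs at most $3\sqrt{\delta T}$ to ignore, in any dimension. Its variation in time costs order $T/K^2$ to resolve with $K$ levels. The resulting lower bounds can be improved by matching the entropy of the importance weights. On general Lipschitz data, no one-shot choice of the coefficient removes the defect.

# Appendices

## A Background and Preliminaries

Replacing $(T,\delta,x,g,\rho)$ by $(1,\delta/T,x/T,g(T\,\cdot)/T,\rho(T\,\cdot))$ divides both $V$ and $\mathcal P$ by $T$. **We take $T=1$ in all proofs.** Empty intervals of a schedule are discarded, and the filtration satisfies the usual conditions. Write $\Phi=\Phi_\rho$ and

$$A_s=\int_s^1\frac{d\tau}{\rho_\tau}.$$

**Lemma A.1 (Regularity).** *The function $\Phi$ is continuous and 1-Lipschitz in $y$. For each $\tau<1$, its spatial derivatives of every positive order are bounded and continuous on $[0,\tau]\times\mathbb R^n$. Away from the switching times,*

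$$\partial_s\Phi+\frac\delta2\Delta\Phi=\frac{|D\Phi|^2}{2\rho_s}. \tag{A.1}$$

*If $g$ is convex, then $0\le D^2\Phi(s,\cdot)\le I/A_s$ for $s<1$.*

*Proof.* One step of (3) is the map $Sf(y)=-c^{-1}\log\mathbb Ee^{-cf(y+\sigma Z)}$. It is monotone and commutes with translations and with the addition of constants, so it preserves Lipschitz bounds. On $I_j$, the function $e^{-c_j\Phi}$ solves the backward heat equation, which gives (A.1).

On the last interval, differentiate the Gaussian kernel. Each derivative of $e^{-c\Phi}$, divided by $e^{-c\Phi}$, is a weighted average of a polynomial in $Z$, with weights between $e^{-c\sigma|Z|}$ and $e^{c\sigma|Z|}$. It is therefore bounded in $y$. On earlier intervals, differentiate the datum, which is now smooth.

Prékopa's theorem [20] states that marginals of log-concave functions are log-concave. Hence $S$ preserves convexity. For the upper bound, put $b=c\sigma^2$, which is the increment of $A$ over the step. Suppose $f=|\cdot|^2/(2A)-\phi$ with $\phi$ convex and $A>0$. Completing the square gives, for some $\sigma'>0$,

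$$Sf(y)=\frac{|y|^2}{2(A+b)}-\frac1c\log\mathbb E\exp\Big(c\,\phi\big(\tfrac{A}{A+b}y+\sigma'Z\big)\Big)+\text{const}.$$

The logarithm is convex in $y$ by Hölder's inequality, so $D^2Sf\le I/(A+b)$. For the first step, $Sf(y)$ equals $|y|^2/(2b)$ minus a positive multiple of a log-Laplace transform. Thus $D^2Sf\le I/b$. Induction completes the proof. ∎

Define the tilted diffusion, its gradient process, and the gradient profile by

$$dX_s=-\frac{P_s}{\rho_s}\,ds+\sqrt\delta\,dW_s,\quad X_0=x,\qquad P_s=D\Phi(s,X_s),\qquad r_s=(\mathbb E|P_s|^2)^{1/2}.$$

The drift is bounded, and it is Lipschitz on each $[0,\tau]$ with $\tau<1$. Hence $X$ is well defined and extends continuously to $s=1$. On $I_j$, its drift is $\delta D\log e^{-c_j\Phi}$. It is therefore the Doob transform whose transitions were described in Section 2.2.

Differentiating (A.1) and applying Itô's formula shows that $P$ is a bounded martingale on $[0,1)$. In particular, **$r$ is nondecreasing and takes values in $[0,1]$.**

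**Lemma A.2 (Verification).** *Let $g$ be 1-Lipschitz.*

*(a) If $\mathbb E\int_{I_j}|u_s|^2ds\le h_j$ for all $j$, then $\mathcal P(\rho)\le\mathbb Eg(Y^u_1)$.*

*(b) $\displaystyle\mathbb Eg(X_1)=\mathcal P(\rho)+\int_0^1\frac{\rho_s^2-r_s^2}{2\rho_s}\,ds\le\mathcal P(\rho)+\int_0^1(\rho_s-r_s)\,ds$.*

*(c) $\displaystyle V\le\mathbb Eg(X_1)+\int_0^1\frac{\mathbb E(|P_s|-\rho_s)_+}{\rho_s}\,ds$.*

*Proof.* Apply Itô's formula on $[0,\tau]$, use (A.1), and let $\tau\uparrow1$. For any control,

$$\mathbb E\Big[g(Y_1^u)+\int_0^1\frac{\rho_s}2|u_s|^2ds\Big]=\Phi(0,x)+\mathbb E\int_0^1\frac{|\rho_su_s+D\Phi(s,Y^u_s)|^2}{2\rho_s}\,ds. \tag{A.2}$$

This proves (a). Taking $u=-P/\rho$ gives the equality in (b), and the inequality follows from $(\rho-r)^2\ge0$.

For (c), use $u_s=-P_s/\max(\rho_s,|P_s|)$. Then $|u|\le1$ and $|Y_1^u-X_1|\le\int_0^1(|P_s|-\rho_s)_+/\rho_s\,ds$. ∎

**Proof of Proposition 2.3.** Part (a) gives $\mathcal P(\rho)\le V$. For $\rho\equiv1/2$, we have $\mathcal P=\Psi_{2/\delta}(x)-1/4$. Parts (b) and (c) give

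$$V-\mathcal P\le\int_0^1\mathbb E\big[\tfrac14-|P_s|^2+(2|P_s|-1)_+\big]ds\le\tfrac14,$$

because $(2z-1)_+\le z^2$. ∎

## B Error Bounds and Convergence Rates

### B.1 Two Consequences of Convexity

**Lemma B.1 (Concentration of the gradient length).** *If $g$ is convex, then for $s<1$,*

$$\operatorname{Var}|P_s|\le\frac{\delta}{A_s}\int_0^s\frac{d\tau}{A_\tau}.$$

*Proof.* Start two copies $X,X'$ from $y,y'$ at time $\tau\le s$, driven by the same noise. The difference $P-P'$ is a bounded martingale. The difference $X-X'$ is bounded and has derivative $-(P-P')/\rho$. Thus $\langle P-P',X-X'\rangle$ is a supermartingale.

By Lemma A.1, $P_s-P'_s=M(X_s-X'_s)$ for a symmetric matrix $0\le M\le I/A_s$. Consequently,

$$A_s\,\mathbb E|P_s-P'_s|^2\le\mathbb E\langle P_s-P_s',X_s-X_s'\rangle\le\frac{|y-y'|^2}{A_\tau}. \tag{B.1}$$

Let $\chi(p)=\sqrt{|p|^2+\varepsilon}$ and $w(\tau,y)=\mathbb E[\chi(P_s)\mid X_\tau=y]$. By (B.1), $|Dw(\tau,\cdot)|^2\le1/(A_\tau A_s)$. By Lemma A.1, $w$ is a piecewise classical solution of the backward Kolmogorov equation on $[0,s]$. Itô's formula gives

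$$\operatorname{Var}\chi(P_s)=\delta\int_0^s\mathbb E|Dw(\tau,X_\tau)|^2d\tau.$$

Insert the gradient bound and let $\varepsilon\to0$. ∎

Define

$$\mathsf d(r,\rho)=\frac{(r-\rho)^2}{2\rho}=\frac{r^2}{2\rho}+\frac\rho2-r.$$

**Lemma B.2 (Exchanging schedules).** *Let $g$ be convex, and let $r$ be the profile of $\rho$. For every schedule $\rho'$,*

$$\mathcal P(\rho')\ge\mathcal P(\rho)+\int_0^1\big[\mathsf d(r_s,\rho_s)-\mathsf d(r_s,\rho'_s)\big]ds.$$

*Proof.* Let $u$ be a bounded control and let $\tau<1$. Convexity of $\Phi(\tau,\cdot)$ and the martingale property of $P$ give

$$\mathbb E\Phi(\tau,Y^u_\tau)-\mathbb E\Phi(\tau,X_\tau)\ge\mathbb E\langle P_\tau,Y_\tau^u-X_\tau\rangle=\mathbb E\int_0^\tau\Big\langle P_s,u_s+\frac{P_s}{\rho_s}\Big\rangle ds.$$

Let $\tau\uparrow1$, and take $u$ to be the drift of the tilted diffusion for $\rho'$. Apply (A.2) to both schedules:

$$\Phi_{\rho'}(0,x)\ge\Phi_\rho(0,x)+\int_0^1\frac{r_s^2}{2\rho_s}ds+\mathbb E\int_0^1\Big(\langle P_s,u_s\rangle+\frac{\rho'_s}2|u_s|^2\Big)ds.$$

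The last integrand is at least $-|P_s|^2/(2\rho_s')$. Now use (4). ∎

### B.2 Proof of Theorem 2.4

We first find a schedule $\rho^\circ$ with $V-\mathcal P(\rho^\circ)\le3\sqrt\delta$. For $\delta\ge1$, Proposition 2.3 suffices. Assume $\delta<1$, and put $\eta=\sqrt\delta/2$ and $\bar\rho=1+\eta\le3/2$.

**Step 1: A self-consistent schedule.** On $N$ equal steps, consider the map

$$(\rho_1,\dots,\rho_N)\longmapsto(r_{s_1}+\eta,\dots,r_{s_{N-1}}+\eta,\ 1+\eta)$$

from $[\eta,\bar\rho]^N$ to itself.

This map is continuous. Indeed, $\Phi_\rho(s,y)$ is continuous in $\rho$ by dominated convergence. So is its gradient for $s<1$, since these functions are convex and differentiable in $y$. On $[0,s_{N-1}]$, the gradients are uniformly bounded and uniformly Lipschitz by Lemma A.1. Gronwall's inequality then gives continuity of $X_s$ and $P_s$ in $L^2$.

Brouwer's theorem supplies a fixed point $\rho$. Since $r$ is nondecreasing,

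$$\rho_s\ge r_s+\eta,\qquad\int_0^1(\rho_s-r_s)\,ds\le\eta+\frac1N. \tag{B.2}$$

**Step 2: The cost of enforcing the speed limit.** Let $\xi_s=|P_s|-\mathbb E|P_s|$ and $\sigma_s^2=\mathbb E\xi_s^2$. Since $\mathbb E|P_s|\le r_s$,

$$\mathbb E(|P_s|-\rho_s)_+\le\mathbb E(\xi_s-\eta)_+\le\min\Big(\frac{\sigma_s}2,\frac{\sigma_s^2}{4\eta}\Big). \tag{B.3}$$

Here we used $\mathbb E(\xi_s)_+=\mathbb E|\xi_s|/2$ and $(\xi-\eta)_+\le\xi^2/(4\eta)$.

For $\tau\le s$, we have $A_\tau\ge A_s+(s-\tau)/\bar\rho$. With $z=\bar\rho A_s$, Lemma B.1 therefore gives

$$\sigma_s^2\le\delta\bar\rho^2\ell(z),\qquad\ell(z)=\frac{\log(1+1/z)}z.$$

Change variables using $ds/\rho_s=-dz/\bar\rho$. Apply the first bound in (B.3) for $z\le1$ and the second for $z>1$:

$$\int_0^1\frac{\mathbb E(|P_s|-\rho_s)_+}{\rho_s}ds\le\frac{\sqrt\delta}2\int_0^1\sqrt{\ell(z)}\,dz+\frac{\delta\bar\rho}{4\eta}\int_1^\infty\ell(z)\,dz.$$

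The last integral is at most $1$, since $\ell(z)\le z^{-2}$. By Cauchy–Schwarz,

$$\Big(\int_0^1\sqrt\ell\Big)^2\le\int_0^1\frac{dz}{\sqrt z}\int_0^1\frac{\log(1+1/z)}{\sqrt z}\,dz=2(2\log2+\pi)<3.01^2.$$

The cost of enforcing the speed limit is thus at most $(1.505+0.75)\sqrt\delta$. Lemma A.2(b),(c) and (B.2) now yield

$$V-\mathcal P(\rho)\le2.755\sqrt\delta+1/N.$$

Taking $N$ large gives $\rho^\circ$.

**Step 3: Reduction to $K$ levels.** Let $r$ be the profile of $\rho^\circ$, and put $m=K(K+1)$. The intervals

$$\big[\,j(j-1)/m,\ j(j+1)/m\,\big],\qquad j=1,\dots,K,$$

cover $[0,1]$. On the $j$th interval,

$$\mathsf d(r,j^2/m)\le\frac{(j/m)^2}{2j^2/m}=\frac1{2m}.$$

Set $\rho'_s=j^2/m$, where $j$ is the first interval containing $r_s$. As $r$ is nondecreasing, this defines, up to finitely many times, a schedule of the required form. Lemma B.2 gives $\mathcal P(\rho')\ge\mathcal P(\rho^\circ)-1/(2m)$. Together with Proposition 2.3, this proves (5). ∎

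### B.3 Proof of Corollary 2.6

The upper bound follows from $V(g)\le\min_iV(g_i)$ and Theorem 2.4.

For the lower bound, take any schedules $\rho^i$ and set

$$\phi_i(s,y)=\Phi_{\rho^i}(s,y;g_i)-\frac12\int_s^1\rho^i_\tau\,d\tau.$$

By (A.1), $\partial_s\phi_i+\frac\delta2\Delta\phi_i\ge|D\phi_i|$. For $\lambda>0$, let $w=-\lambda\log\sum_ie^{-\phi_i/\lambda}$, and let $\pi_i$ be the normalized weights proportional to $e^{-\phi_i/\lambda}$. Then

$$\partial_sw=\sum_i\pi_i\partial_s\phi_i,\qquad Dw=\sum_i\pi_iD\phi_i,\qquad\Delta w\ge\sum_i\pi_i\Delta\phi_i-\frac1\lambda.$$

Hence $\partial_sw+\frac\delta2\Delta w\ge|Dw|-\delta/(2\lambda)$. Since $w(1,\cdot)\le g$, Itô's formula along any control with $|u|\le1$ gives

$$V(g)\ge w(0,x)-\frac\delta{2\lambda}\ge\min_i\mathcal P(\rho^i;g_i)-\lambda\log J-\frac\delta{2\lambda}.$$

Optimize $\lambda$ and the schedules. ∎

### B.4 Proof of Theorem 2.7

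**Step 1: The update.** Put $\bar r_j^2=h^{-1}\int_{I_j}r_s^2\,ds$. By (A.1), the drift of $\Phi(s,X_s)$ is $-|P_s|^2/(2\rho_s)$. Thus

$$\mathcal E_j=\frac{h\,\bar r_j^2}{2\delta\rho_j^2},$$

and the update is $\rho_j^+=\max(\eta,\bar r_j)\in[\eta,1]$. Write $\lambda_j=\rho_j^+/\rho_j$ and $\Gamma=\sum_jh|\lambda_j-1|$.

**Step 2: The gain.** Lemma B.2 gives

$$\mathcal P(\rho^+)-\mathcal P(\rho)\ge\sum_jh\,\frac{\rho_j-\rho_j^+}2\Big(1-\frac{\bar r_j^2}{\rho_j\rho_j^+}\Big)\ge\sum_jh\,\frac{(\rho_j-\rho_j^+)^2}{2\rho_j}\ge\frac\eta2\Gamma^2. \tag{B.4}$$

The middle inequality is an equality in the $j$th term if $\rho_j^+=\bar r_j$. Otherwise it follows from $\bar r_j<\eta=\rho_j^+\le\rho_j$.

**Step 3: The remaining gap.** Let $\mathcal P^*$ be the supremum of $\mathcal P$ over all schedules on this partition. The control $u=-P/\max(\rho,\rho^+)$ satisfies the hypothesis of Lemma A.2(a) for each such schedule. Also,

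$$\mathbb E|Y_1^u-X_1|\le\sum_jh\,\bar r_j\Big(\frac1{\rho_j}-\frac1{\rho_j^+}\Big)_+\le\sum_jh(\lambda_j-1)_+.$$

The equality in Lemma A.2(b) gives

$$\mathbb Eg(X_1)-\mathcal P(\rho)=\sum_jh\,\frac{\rho_j^2-\bar r_j^2}{2\rho_j}\le\sum_jh(\rho_j-\bar r_j)\le\eta+\sum_jh(1-\lambda_j)_+.$$

Therefore $\mathcal P^*-\mathcal P(\rho)\le\eta+\Gamma$.

Set $a_k=\mathcal P^*-\eta-\mathcal P(\rho^{(k)})$. By (B.4), $a_{k+1}\le a_k-\frac\eta2(a_k)_+^2$. While the sequence is positive, this implies $1/a_{k+1}\ge1/a_k+\eta/2$. Hence $a_k\le2/(\eta k)$.

**Step 4: Comparison with $V$.** Let $r$ be the profile of $\rho^\circ$ from Theorem 2.4, and choose $\rho'_j=\sup_{I_j}r+\varepsilon$. Then $\mathsf d(r_s,\rho'_s)\le(\rho'_s-r_s)/2$, whose integral is at most $(1/K+\varepsilon)/2$. Lemma B.2 and $\varepsilon\to0$ give

$$\mathcal P^*\ge V-3\sqrt\delta-\frac1{2K}.$$

Combining this with Step 3 proves the theorem. ∎

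### B.5 Proof of Theorem 2.8

**Step 1: Smooth data.** Let $\eta=\delta^{1/5}$. Take the Moreau envelope of $g$ with parameter $\eta$, and mollify it at a sufficiently small scale. The resulting function $\tilde g$ is convex and 1-Lipschitz. It has bounded derivatives of every positive order, and

$$D^2\tilde g\le I/\eta,\qquad\operatorname{osc}(g-\tilde g)\le\eta.$$

Both $V$ and $\mathcal P$ are monotone in the datum and commute with constants. Replacing $g$ by $\tilde g$ thus changes $V-\mathcal P$ by at most $\eta$.

For this datum, $\Phi$ is smooth in space and convex by Prékopa's theorem. Each step preserves the Hessian bound $I/\eta$, because

$$D^2Sf=\mathbb E_{\rm tilt}D^2f-c\operatorname{Cov}_{\rm tilt}(Df).$$

The equation and the tilted diffusion become

$$\partial_s\Phi+\frac\delta2\operatorname{tr}(CC^\top D^2\Phi)=\frac{|C^\top D\Phi|^2}{2\rho},\qquad dX=-\frac{CC^\top P}{\rho}\,ds+\sqrt\delta\,C\,dW.$$

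Again $P=D\Phi(s,X_s)$ is a bounded martingale. Put $Q_s=C_s^\top P_s$ and $r_s=\|Q_s\|_{L^2}$. Identity (A.2) holds with $C^\top D\Phi$ in place of $D\Phi$. Since $\|C\|\le1$, Lemma A.2 follows with $Q$ in place of $P$. Uniform approximation by smooth data also gives $\mathcal P\le V$ for the original $g$.

**Step 2: Concentration and variation.** For two synchronously coupled copies, the drift of $\langle P-P',X-X'\rangle$ is $-|C^\top(P-P')|^2/\rho$. The argument for (B.1) gives $\mathbb E|P_s-P_s'|^2\le|y-y'|^2/\eta^2$. The rest of the proof of Lemma B.1 then yields

$$\operatorname{Var}|Q_s|\le\delta/\eta^2.$$

For $s<s'$, conditional Jensen gives $r_{s'}\ge\|C_{s'}^\top P_s\|_{L^2}\ge r_s-\|C_{s'}-C_s\|$. Adding the variation of $C$ on $[0,s]$ therefore makes $r_s$ nondecreasing. Hence $r$ has total variation at most $1+2\Lambda$.

**Step 3: A fixed point.** On $K$ equal steps, apply Brouwer's theorem to $\rho\mapsto(\sup_{I_j}r+\eta)_j$ on $[\eta,1+\eta]^K$. As in Section B.2, $P_1$ depends continuously on $\rho$ in $L^2$. The martingale property makes this continuity uniform over all $P_s$, so the map is continuous.

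At a fixed point, $\rho\ge r+\eta$ and $\int_0^1(\rho-r)\le\eta+(1+2\Lambda)/K$. Use Lemma A.2 and (B.3), with $Q$ in place of $P$, and restore the original datum:

$$V-\mathcal P(\rho)\le2\eta+\frac{1+2\Lambda}K+\frac{\delta}{4\eta^4}\le3\delta^{1/5}+\frac{1+2\Lambda}K.\qquad∎$$

## C Lower Bounds

### C.1 Proof of Theorem 3.1

**(a)** Since $g$ is nondecreasing, $u\equiv-1$ is optimal, and $V=\sqrt{\delta/(2\pi)}$. Define

$$\beta_s=\sqrt\delta\int_0^{s\wedge(1-\delta)}\frac{dW_\tau}{1-\tau},\qquad b_s=\mathbb E\beta_s^2\le\min\Big(1,\frac\delta{1-s}\Big).$$

The control $u_s=-\sqrt{1-b_s}-\beta_s$ has $\mathbb Eu_s^2=1$. Stochastic Fubini gives $\int_0^1\beta_s\,ds=\sqrt\delta W_{1-\delta}$, so

$$Y_1^u=\int_0^1\big(1-\sqrt{1-b_s}\big)ds+\sqrt\delta\,(W_1-W_{1-\delta}).$$

By Lemma A.2(a), every schedule satisfies

$$\mathcal P(\rho)\le\mathbb E(Y^u_1)_+\le\int_0^1b_s\,ds+\delta\le\delta\big(2+\log(1/\delta)\big).$$

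**(b)** Let $n\ge3$, and put $w=\sqrt\delta W_1$, $\Theta=w/|w|$, and $U=\int_0^1u_s\,ds$. We have

$$|w|+\langle\Theta,U\rangle\le|w+U|\le|w|+\langle\Theta,U\rangle+\frac{|U|^2}{2|w|}. \tag{C.1}$$

Also $\mathbb E|\Theta-W_1/\sqrt n|^2\le\mathbb E(1-|W_1|^2/n)^2=2/n$. If $\mathbb E|U|^2\le1$, adaptedness of $u$ therefore gives

$$\Big|\mathbb E\langle\Theta,U\rangle-\frac1{\sqrt n}\int_0^1\mathbb E\langle W_s,u_s\rangle\,ds\Big|\le\sqrt{2/n}. \tag{C.2}$$

For $|u|\le1$, we have $\mathbb E\langle W_s,u_s\rangle\ge-\sqrt{ns}$. Hence

$$V\ge\mathbb E|w|-\tfrac23-\sqrt{2/n}.$$

Now fix any schedule with $K$ levels. Let $\mu_j$ be the midpoint of $I_j$, and take $u_s=-W_s/\sqrt{n\mu_j}$ on $I_j$. Then $\mathbb E\int_{I_j}|u|^2=h_j$. The vector $U$ is centered Gaussian with $\mathbb E|U|^2\le1$, so $\mathbb E|U|^4\le3$. Moreover $\mathbb E|w|^{-2}=1/(\delta(n-2))$. Lemma A.2(a), (C.1) and (C.2) give

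$$\mathcal P(\rho)\le\mathbb E|w|-\sum_jh_j\sqrt{\mu_j}+\sqrt{2/n}+\frac{\sqrt3}{2\sqrt{\delta(n-2)}}.$$

The error terms do not depend on the schedule. It remains to bound

$$\sum_jh_j\sqrt{\mu_j}-\frac23=\sum_j\int_{I_j}\mathsf d(\sqrt s,\sqrt{\mu_j})\,ds.$$

Write $I_j=[a^2,b^2)$ and substitute $s=z^2$. Since $z/\sqrt{\mu_j}\ge z/b\ge(z-a)/(b-a)$, the $j$th term is at least

$$\min_{q\in\mathbb R}\int_a^b(z-q)^2\,\frac{z-a}{b-a}\,dz=\frac{(b-a)^3}{36}.$$

The lengths $b-a$ sum to one, and there are at most $K$ of them. The sum is therefore at least $1/(36K^2)$. ∎

### C.2 Proof of Theorem 3.2

The first claim is Proposition 2.3. For the converse, put $\sigma=\sqrt\delta$ and $n=\lceil e^{3/(2\delta)}\rceil$. All limits below are as $\delta\to0$.

**Step 1: Two data with the same law.** For $z>0$, let

$$L(z)=-\log\mathbb P(|Z_1|\le z),\qquad\psi(z)=L^{-1}\big(L(z)/n\big)\ge z.$$

Then $\psi(|Z_1|)$ has the law of $\|Z\|_\infty$. With $\lambda=-L'/L$, differentiation gives $\psi'(z)=\lambda(z)/\lambda(\psi(z))$.

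Gaussian tail asymptotics give $\lambda(z)\sim z$ and $-\log L(z)\sim z^2/2$ as $z\to\infty$. Given $\varepsilon>0$, we can therefore fix $z_0$, independently of $n$, such that $\psi'\le1+\varepsilon$ on $[z_0,\infty)$. The same asymptotics give

$$\sigma\psi(z_0)\to\sqrt3,\qquad\sigma\psi(1/\sigma)\to2. \tag{C.3}$$

Define

$$f_1(y)=\max\big(\|y\|_\infty,\sigma\psi(z_0)\big),\qquad f_2(y)=\sigma\psi\big(\max(|y_1|/\sigma,z_0)\big),$$

and $g_i=-f_i/(1+\varepsilon)$. These data are 1-Lipschitz and agree near zero. They have the same law under $\mathcal N(0,\delta I_n)$, so their values $\Psi_c(0)$ agree. Both are even, so all their gradients $D\Psi_c(0)$ vanish.

**Step 2: The second value.** Pushing at unit speed along the first coordinate gives

$$\sup_{|u|\le1}\mathbb Ef_2(Y_1^u)\ge\sigma\psi(1/\sigma)-(1+\varepsilon)\sigma\to2. \tag{C.4}$$

**Step 3: The first value.** Fix a control with $|u|\le1$. Let $e_1,\dots,e_{2n}$ be the signed coordinate vectors, and put $B^j=\langle e_j,W\rangle$. Let $\iota$ be the first index maximizing $\langle e_j,Y_1^u\rangle$.

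Take right-continuous versions of $\pi_s(j)=\mathbb P(\iota=j\mid\mathcal F_s)$. For $\theta\in(0,1)$, let $\tau_j$ be the first time that $\pi_s(j)>\theta$, with $\tau_j=\infty$ if there is none. Then $\tau_\iota\le1$ almost surely, and Doob's inequality gives

$$\sum_j\mathbb P(\tau_j\le1)\le1/\theta.$$

Splitting the winning coordinate at time $\tau_\iota$, we obtain

$$\|Y_1^u\|_\infty\le1+R_0+R_1+R_2,$$

where

$$R_0=\max_j\sup_{s\ge0}(\sigma B^j_s-s),\qquad R_1=\sigma\sum_j\mathbf 1_{\{\tau_j\le1\}}|B^j_1-B^j_{\tau_j}|,\qquad R_2=\int_0^{\tau_\iota}|\langle e_\iota,u_s\rangle|\,ds.$$

The strong Markov property gives $\mathbb ER_1\le\sigma/\theta$. Conditioning on $\mathcal F_s$ gives

$$\mathbb ER_2=\mathbb E\int_0^1\sum_j\pi_s(j)\mathbf 1_{\{s<\tau_j\}}|\langle e_j,u_s\rangle|\,ds\le\sqrt{2\theta}.$$

The last step is Cauchy–Schwarz, using $\sum_j\pi_s(j)^2\mathbf 1_{\{s<\tau_j\}}\le\theta$ and $\sum_j\langle e_j,u_s\rangle^2\le2$.

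Finally, $\mathbb P(\sup_s(\sigma B^j_s-s)>a)=e^{-2a/\delta}$. With $a_0=\frac\delta2\log(2n)\to3/4$, a union bound gives $\mathbb E(R_0-a_0)_+\le\delta/2$. Thus

$$\mathbb Ef_1(Y_1^u)\le\max\big(1+a_0,\sigma\psi(z_0)\big)+\frac\delta2+\frac\sigma\theta+\sqrt{2\theta}.$$

Choose $\theta=\sqrt\sigma$. By (C.3) and $\sqrt3<7/4$, the right side tends to $7/4$, uniformly in the control. Together with (C.4),

$$\liminf_{\delta\to0}\big(V(g_1)-V(g_2)\big)\ge\frac{2-7/4}{1+\varepsilon}\ge\frac14-\frac\varepsilon4.$$

This proves the converse. ∎

## D Limitations

(i) *Dynamics.* We treat terminal-time problems with a Euclidean ball of controls. General two-player games and nonlinear dynamics, including the Dubins models of [1], are not covered. The exponent $1/5$ in Theorem 2.8 is not claimed to be sharp.

(ii) *The certified quantity.* The bounds concern the viscous value, which is an optimal expected terminal cost under additive noise. In high dimension, it can be far from the inviscid value.

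(iii) *Sampling.* We analyze the defect that remains when expectations are exact. A Monte Carlo implementation needs an additional error margin, and direct nesting with $N$ samples per level uses $N^K$ evaluations of $g$.

(iv) *Constants.* The constant $3$ is not optimized, and (5) improves on Proposition 2.3 only for small $\delta/T$. The examples attaining $T/8$ are nonconvex and have dimension exponential in $T/\delta$. We have not determined the minimax one-shot error within convex data.
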